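\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{lmodern,microtype}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\numberwithin{equation}{section}
\def\cD{{\mathcal D}}\def\cF{{\mathcal F}}\def\cH{{\mathcal H}}
\def\cL{{\mathcal L}}\def\cP{{\mathcal P}}\def\cQ{{\mathcal Q}}
\def\E{\mathbb{E}}\def\R{\mathbb{R}}\def\T{\mathbb{T}}\def\U{\mathbb{U}}\def\Z{\mathbb{Z}}
\renewcommand{\d}{\mathrm{d}}
\newcommand{\dt}{\mathrm{d}t}
\newcommand{\dx}{\mathrm{d}x}
\newcommand{\eps}{\varepsilon}
\newcommand{\Ent}{\mathrm{Ent}}
\newcommand{\BL}{\mathrm{BL}}
\DeclareMathOperator{\osc}{osc}

\newtheorem{Thm}{Theorem}[section]
\newtheorem{Cor}[Thm]{Corollary}
\newtheorem{Lem}[Thm]{Lemma}
\newtheorem{Prop}[Thm]{Proposition}
\newtheorem{Asm}[Thm]{Assumption}

\title{Long-Time Behavior of Discounted Potential Mean-Field Games\\ with Local and Singular Couplings}
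\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
H\"ofer showed that, in discounted potential mean-field games on $\T^d$ with quadratic Hamiltonian and smooth nonlocal coupling, all limit points of an equilibrium are stationary. We extend this to merely continuous nonlocal couplings, singular interaction kernels, and non-monotone local couplings, and we strengthen weak convergence to convergence in relative entropy. The result applies to all strong solutions with finite control cost. The local coupling may be logarithmic at low densities and needs no upper bound at high densities. For its negative part we find an explicit threshold that is sharp up to a bounded term: at the threshold, we construct an equilibrium that converges to a Dirac mass. As an application, we determine exactly when all equilibria of the game with logarithmic utility converge to the uniform distribution.
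\end{abstract}

\section{Introduction}

Mean-field games (MFGs), which go back to Lasry and Lions \cite{LL} and Huang, Malham\'e, and Caines \cite{HMC}, describe Nash equilibria among a continuum of identical players. If players are attracted to each other, there can be many equilibria, and it is not clear that any of them settles down. H\"ofer \cite{H} recently found a Lyapunov functional for discounted potential MFGs and deduced that all limit points of an equilibrium are stationary. His theorem requires an interaction cost that is bounded in $C^2$ uniformly over all probability measures. This excludes costs that depend on the density at the player's own position, which are the standard models of crowd aversion and aggregation, and it excludes Coulomb interactions. In this paper, we treat such costs and determine how much aggregation the conclusion can tolerate.

We first describe the game. Fix $\rho,\nu>0$ and let $\T^d=(\R/2\pi\Z)^d$. Facing a flow of distributions $\mu_t(\dx)=m_t(x)\,\dx$, a player chooses a drift $\alpha$ to minimize
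$$
\E\int_0^\infty e^{-\rho t}\Big(\frac12|\alpha_t|^2+f(X_t,\mu_t)\Big)\dt,\qquad \d X_t=\alpha_t\,\dt+\sqrt{2\nu}\,\d W_t,\qquad X_0\sim\mu_0,
$$
where $W$ is a Brownian motion. Requiring that the optimal state have law $\mu_t$ leads to the system
\begin{equation}\label{eq:MFG}\tag{MFG$_\rho$}
\left\{
\begin{aligned}
&-\partial_tu+\rho u-\nu\Delta u+\tfrac12|\nabla u|^2=f(x,\mu_t),\\
&\partial_tm-\nu\Delta m-\nabla\cdot(m\nabla u)=0,
\end{aligned}
\right.
\qquad\text{on }(0,\infty)\times\T^d.
\end{equation}
By a \emph{solution} we mean a strong solution: $u$ and $m$ have one time derivative and two space derivatives that are locally integrable to every finite power, and each $m_t$ is a strictly positive probability density. In particular, $u$, $m$, and their gradients are continuous. An \emph{equilibrium} is a solution with finite control cost,
\begin{equation}\label{eq:finite-cost}
\int_1^\infty e^{-\rho t}\int_{\T^d}|\nabla u|^2m\,\dx\,\dt<\infty.
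\end{equation}
We assume no other bound as $t\uparrow\infty$ and nothing about the initial distribution. A measure is a \emph{stationary equilibrium} if its density belongs to a time-independent solution.

Our interaction costs have the form
\begin{equation}\label{eq:f}
f(x,\mu)=g(x,m(x))+(K*m)(x)+h(x,\mu).
\end{equation}
Here $g$ is continuous and at most logarithmic near $m=0$, the kernel $K$ may be singular, and $h=\delta_\mu\cH$ is continuous; see Assumption \ref{asm} below. At high densities we only ask that, for some $\kappa>0$ and $C<\infty$,
\begin{equation}\label{eq:kappa}
g(x,r)\ge-\kappa\, r^{2/d}-C,\qquad x\in\T^d,\ r\ge1.
\end{equation}
Let $R\in H^1(\R^d)$ be the unique positive radial solution of $-\Delta R+R=R^{1+4/d}$, see \cite{Kwong}, and set
$$
\kappa_*:=2\nu^2\,\|R\|_{L^2(\R^d)}^{4/d}.
$$

\begin{Thm}[Main result]\label{thm:main}
Let Assumption \ref{asm} hold and let $(u,m)$ be an equilibrium. Suppose that one of the following conditions is satisfied:
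\begin{enumerate}[(a)]
\item $\kappa<\kappa_*$;
\item $K$ is bounded from below and
\begin{equation}\label{eq:threshold}
\lim_{r\uparrow\infty}\Big(\min_{x\in\T^d}g(x,r)+\kappa_*r^{2/d}+\rho\nu\log r\Big)=+\infty;
\end{equation}
\item no weak limit point of $(\mu_t)$ as $t\uparrow\infty$ has an atom of mass at least $(\kappa_*/\kappa)^{d/2}$.
\end{enumerate}
Then:
\begin{enumerate}[(i)]
\item For every $T>0$, $\lim_{t\uparrow\infty}\sup_{s\in[0,T]}\|m_{t+s}-m_t\|_{L^1}=0$.
\item If $t_n\uparrow\infty$ and $\mu_{t_n}\to\bar\mu$ weakly, then $\bar\mu=\bar m\,\dx$ is a stationary equilibrium, and
$$
\int_{\T^d}m_{t_n}\log\frac{m_{t_n}}{\bar m}\,\dx\longrightarrow0.
$$
If there are at most countably many stationary equilibria, then $\mu_t$ converges to one of them in relative entropy.
\end{enumerate}
\end{Thm}

The case $g=K=0$ contains \cite[Theorem 1.1]{H}, since the equilibria considered there are classical and have bounded $\nabla u$. It shows that the differentiability assumptions on $f$ in that theorem can be dropped. Condition (a) also covers local couplings that are bounded from below, however fast they grow or oscillate at high densities, and the aggregating couplings $-cm^\alpha$ with $0<\alpha<2/d$ and any $c>0$. To these one may add a repulsive kernel $|x|^{-s}$ with $s<d$, or an attractive one with $s<\min\{2,d\}$, of any strength. Condition (c) is necessary for (ii), because stationary equilibria have no atoms. So for every $\kappa$, the only obstruction is the concentration of a definite amount of mass at a point.

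The next result shows that in \eqref{eq:threshold} the limit $+\infty$ cannot be replaced by a finite one. In particular, the exponent $2/d$ and the constants $\kappa_*$ and $\rho\nu$ are all optimal.

\begin{Thm}[Sharpness]\label{thm:sharp}
Let $d\ge1$, $\rho,\nu>0$, $K=0$, and $g(r)=-\kappa_*r^{2/d}-\rho\nu\log r$. There are a smooth nonlocal coupling $h=\delta_\mu\cH$ and a smooth equilibrium for the cost \eqref{eq:f} such that $\mu_t\to\delta_0$ weakly as $t\uparrow\infty$.
\end{Thm}

Together with the heat flow argument of \cite{H}, Theorem \ref{thm:main} gives an explicit criterion for global convergence. It is exact for the logarithmic utility, which Gu\'eant \cite{G1} studied in the whole space.

\begin{Cor}\label{cor:log}
Let $f(x,\mu)=g(m(x))$, where $g$ is continuous on $(0,\infty)$ and $|g(r)|\le C(1+|\log r|)$ for $r\le1$. If $r\mapsto g(r)+\nu(\rho+\nu)\log r$ is nondecreasing, then every equilibrium converges in relative entropy to the uniform distribution $\U$. For $g(r)=-\beta\log r$, all equilibria converge to $\U$ if and only if $\beta\le\nu(\rho+\nu)$.
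\end{Cor}

Our proof starts from the Lyapunov functional of \cite{H}. With $G(x,r)=\int_0^rg(x,s)\,\d s$, the potential and the free energy are
$$
\cF(\mu):=\int_{\T^d}\Big(G(x,m)+\frac12(K*m)m\Big)\dx+\cH(\mu),\qquad
\Phi(\mu):=\rho\nu\,\Ent(\mu)+\frac{\nu^2}{2}I(\mu)+\cF(\mu),
$$
where $\Ent(\mu)=\int m\log m\,\dx$ and $I(\mu)=\int|\nabla m|^2/m\,\dx$. Along a solution, one sets
$$
q:=u+\nu\log m,\qquad \cQ(t):=\int_{\T^d}|\nabla q|^2m\,\dx,\qquad \cL(t):=\Phi(\mu_t)-\frac12\cQ(t),
$$
and finds $\dot\cL=-\rho\cQ$. In \cite{H}, both the lower bound on $\cL$ and the passage to the limit use uniform bounds on derivatives of $u$. These are not available here, and we replace them by two arguments. First, if $\cL$ ever fell below $\inf\Phi$, then $\cQ$ would grow like $e^{2\rho t}$, which \eqref{eq:finite-cost} forbids. Second, we pass to the limit only where $q$ and $\log m$ are bounded. The difficulty is then to exclude a limit that consists of several populations separated by a vacuum. This is done in Lemma \ref{lem:vacuum}, by an estimate that does not involve the values of $g$ at high densities.

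For monotone couplings, the long-time behavior of MFGs was studied by Cardaliaguet, Lasry, Lions, and Porretta \cite{CLLP} and by Cardaliaguet and Porretta \cite{CP}. For non-monotone local couplings, two works are closest to ours. Cirant and Porretta \cite{CiP} allow a defect of monotonicity that is small in terms of the initial density, and Cirant and De Bernardi \cite{CDB} treat solutions near a stable stationary state. Both obtain exponential rates, which we do not, and \cite{CiP} allows more general Hamiltonians. In return, Theorem \ref{thm:main} needs neither approximate monotonicity nor closeness to a stationary state. Without discounting, oscillating solutions occur, see Cirant \cite{Cosc}, and Cardaliaguet and Masoero \cite{CM} develop a weak KAM theory. The exponent $2/d$ is familiar from the existence theory of aggregating MFGs \cite{Cfoc,CT,CG}. The role of the Gagliardo--Nirenberg constant for stationary ground states is shown by Cirant, Kong, Wei, and Zeng \cite{CKWZ}. Condition (c) and Theorem \ref{thm:sharp} have analogues for the critical Schr\"odinger equation \cite{MT} and the Keller--Segel model \cite{BCM}.

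\vspace{1em}
The precise conditions on the cost are as follows.

\begin{Asm}\label{asm}
The cost $f$ is given by \eqref{eq:f}, where:
\begin{enumerate}[(i)]
\item \emph{Local part.} $g:\T^d\times(0,\infty)\to\R$ is continuous, satisfies \eqref{eq:kappa}, and $|g(x,r)|\le C(1+|\log r|)$ for $r\le1$.
\item \emph{Kernel.} $K\in L^1(\T^d)$ is even, and $K^-\in L^p(\T^d)$ for some finite $p>\max\{1,d/2\}$.
\item \emph{Nonlocal part.} $h:\T^d\times\cP(\T^d)\to\R$ is continuous and is a linear derivative of some $\cH:\cP(\T^d)\to\R$.
\end{enumerate}
\end{Asm}

We do not claim that equilibria exist for every such cost and initial condition. Appendix \ref{app:existence} proves existence, from any continuous positive density, when $K\in L^p$ and $|g(x,r)|\le C(1+r^{1/p}+|\log r|)$. This includes the logarithmic game and, for $d\le3$, Coulomb interactions of either sign.

\vspace{1em}
{\bf Structure.} Sections \ref{sec:long-time}, \ref{sec:sharp}, and \ref{sec:log} contain the proofs of Theorem \ref{thm:main}, Theorem \ref{thm:sharp}, and Corollary \ref{cor:log}, respectively. Two time-independent lemmas are proved in Appendices \ref{app:coercive} and \ref{app:regularity}.

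\vspace{1em}
{\bf Notation.} The space $\cP(\T^d)$ of probability measures carries the weak topology, which is compact and is induced by the bounded Lipschitz distance $\d_\BL$. We write $\mu(\zeta)=\int\zeta\,\d\mu$. The relation $h=\delta_\mu\cH$ means that $\cH(\mu')-\cH(\mu)=\int_0^1(\mu'-\mu)\big(h(\cdot,\mu+s(\mu'-\mu))\big)\,\d s$. Integrals without a domain are over $\T^d$ with respect to $\dx$, and $a^\pm=\max\{\pm a,0\}$. The positive constants $c,C$ may change from line to line. Throughout,
$$
\gamma:=1+2/d,\qquad v:=\sqrt m,\qquad \ell:=\log m,
$$
so that $I(\mu)=4\int|\nabla v|^2=\int|\nabla\ell|^2m$.

\section{Long-time behavior}\label{sec:long-time}

In this section we prove Theorem \ref{thm:main}. Assumption \ref{asm} is in force throughout.

\subsection{The Lyapunov functional}

Given a solution $(u,m)$, let
$$
\hat u:=-u-2\nu\ell,\qquad \phi:=e^{-u/(2\nu)},\qquad\psi:=e^{-\hat u/(2\nu)},\qquad V:=f(\cdot,\mu_t)-\rho u.
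$$
Then $m=\phi\psi$, $u=q-\nu\ell$, and $\hat u=-q-\nu\ell$. The pair $(\phi,\psi)$ is the usual Cole--Hopf transform, see \cite{G2,CLLP}.

\begin{Lem}
Every solution satisfies $\partial_tm=\nabla\cdot(m\nabla q)$ and
\begin{align}
\partial_t\phi&=-\nu\Delta\phi+\tfrac1{2\nu}V\phi, & \partial_t\psi&=\nu\Delta\psi-\tfrac1{2\nu}V\psi,\label{eq:phi-psi}\\
\partial_tu&=-\nu\Delta u+\tfrac12|\nabla u|^2-V, & -\partial_t\hat u&=-\nu\Delta\hat u+\tfrac12|\nabla\hat u|^2-V,\label{eq:u-uhat}\\
\partial_t\ell&=\Delta q+\nabla\ell\cdot\nabla q, & \partial_tq&=\nu^2\Delta\ell+\tfrac{\nu^2}2|\nabla\ell|^2+\tfrac12|\nabla q|^2-V.\label{eq:l-q}
\end{align}
Each of these three pairs is equivalent to \eqref{eq:MFG}.
\end{Lem}

\begin{proof}
The equations for $u$ and $\phi$ restate the first line of \eqref{eq:MFG}. The second line can be written as $\partial_tm=\nabla\cdot(m\nabla q)$, which is the equation for $\ell$. It can also be written as $\partial_t(\phi\psi)=\nu(\phi\Delta\psi-\psi\Delta\phi)$, which gives the equations for $\psi$ and $\hat u$. Finally, insert $u=q-\nu\ell$ into $\partial_tq=\partial_tu+\nu\partial_t\ell$. All steps are reversible.
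\end{proof}

Testing $\partial_tm=\nabla\cdot(m\nabla q)$ with a Lipschitz function and with $\ell$, we obtain, for $0<s\le t$,
\begin{equation}\label{eq:slow}
\d_\BL(\mu_s,\mu_t)\le\int_s^t\sqrt{\cQ(r)}\,\d r,\qquad \frac{\d}{\dt}\Ent(\mu_t)=-\int\nabla q\cdot\nabla m.
\end{equation}
For smooth couplings, the first identity in the next proposition is \cite[Proposition 2.3]{H}. We derive it in the way energy conservation is usually proved when $\rho=0$, which does not differentiate $f$.

\begin{Prop}\label{prop:Lyapunov}
Along any equilibrium, $\cL$ is locally absolutely continuous and $\dot\cL=-\rho\cQ$. If $\underline\Phi:=\inf_{t\ge1}\Phi(\mu_t)$ is finite, then
$$
\rho\int_1^\infty\cQ(t)\,\dt\le\cL(1)-\underline\Phi.
$$
\end{Prop}

\begin{proof}
Since $\nu^2|\nabla\ell|^2-|\nabla q|^2=\nabla u\cdot\nabla\hat u$, we have
$$
\cL(t)=2\nu^2\int\nabla\phi\cdot\nabla\psi+\rho\nu\,\Ent(\mu_t)+\cF(\mu_t).
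$$
Locally in time, $\phi$ and $\psi$ belong to $H^1_tL^2_x\cap L^2_tH^2_x$. Hence the first term is absolutely continuous, and by \eqref{eq:phi-psi} its derivative is
$$
-2\nu\int\big(\nu\Delta\psi\,\partial_t\phi+\nu\Delta\phi\,\partial_t\psi\big)=-\int V(\psi\,\partial_t\phi+\phi\,\partial_t\psi)=-\int V\partial_tm.
$$
Locally in time, $m$ is bounded away from $0$ and $\infty$ and is absolutely continuous with values in $L^2$. As $g$ and $h$ are continuous and $K$ is even, the other two terms have derivative $\int(\rho\nu\ell+f)\partial_tm$. Therefore $\dot\cL=\rho\int q\,\partial_tm=-\rho\cQ$.

Expanding $|\nabla u|^2=|\nabla q-\nu\nabla\ell|^2$ and using \eqref{eq:slow},
$$
\int|\nabla u|^2m=\cQ+\nu^2I(\mu_t)+2\nu\frac{\d}{\dt}\Ent(\mu_t).
$$
The entropy is bounded from below, so \eqref{eq:finite-cost} implies $\int_1^T\cQ\,\dt\le Ce^{\rho T}$. Thus $y:=\underline\Phi-\cL$ satisfies $y(T)\le Ce^{\rho T}$. On the other hand,
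$$
\dot y=\rho\cQ=2\rho\big(\Phi(\mu_t)-\cL\big)\ge2\rho y,\qquad t\ge1.
$$
If $y$ were positive at some time, it would grow at least like $e^{2\rho t}$. Hence $\cL\ge\underline\Phi$ on $[1,\infty)$, and the claim follows by integrating $\dot\cL=-\rho\cQ$.
\end{proof}

The constant $\kappa_*$ enters through the following lemma, which is proved in Appendix \ref{app:coercive}.

\begin{Lem}\label{lem:coercive}
Consider $\Phi$ on measures with a positive $C^1$ density.
\begin{enumerate}[(i)]
\item Let $0<M<(\kappa_*/\kappa)^{d/2}$ and $\delta\in(0,1)$. There are $c,C>0$ such that $\Phi(\mu)\ge cI(\mu)-C$ whenever every ball of radius $\delta$ has $\mu$-measure at most $M$.
\item Under condition (b) of Theorem \ref{thm:main}, $\Phi$ is bounded from below, and the densities in any sublevel set of $\Phi$ are uniformly integrable.
\end{enumerate}
\end{Lem}

\begin{Cor}\label{cor:bounds}
Under the hypotheses of Theorem \ref{thm:main},
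\begin{equation}\label{eq:bounds}
\int_1^\infty\cQ(t)\,\dt<\infty\qquad\text{and}\qquad I(\mu_t)\le C(1+\cQ(t)),\quad t\ge1.
\end{equation}
\end{Cor}

\begin{proof}
Since $\cL$ is nonincreasing, $\Phi(\mu_t)\le\cL(1)+\frac12\cQ(t)$ for $t\ge1$.

We first reduce to (c). It follows from (a), because no atom has mass larger than one. Under (b), Lemma \ref{lem:coercive} (ii) and Proposition \ref{prop:Lyapunov} show that $\cQ$ is integrable on $[1,\infty)$. If $t_n\uparrow\infty$ and $\mu_{t_n}\to\bar\mu$, then for large $n$ there is $s_n\in[t_n,t_n+1]$ with $\cQ(s_n)\le1$. By \eqref{eq:slow}, $\mu_{s_n}\to\bar\mu$. These measures lie in a sublevel set of $\Phi$, so $\bar\mu$ is absolutely continuous and (c) holds.

Assume (c), and put $M_*=(\kappa_*/\kappa)^{d/2}$. There are $M<M_*$, $\delta\in(0,1)$, and $t_1$ such that all balls of radius $\delta$ have $\mu_t$-measure at most $M$ for $t\ge t_1$. Otherwise we would have $\mu_{t_n}(B_{1/n}(x_n))>M_*-1/n$ for some $t_n\uparrow\infty$ and $x_n\in\T^d$, and a limit point would have an atom of mass at least $M_*$. Lemma \ref{lem:coercive} (i), together with continuity on $[1,t_1]$, gives $\Phi(\mu_t)\ge cI(\mu_t)-C$ for all $t\ge1$. This proves the second bound, and Proposition \ref{prop:Lyapunov} gives the first.
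\end{proof}

\subsection{Renormalization and the vacuum estimate}

We shall work with equations for nonlinear functions of $(q,\ell)$. This is the idea of renormalization of DiPerna and Lions \cite{DL}, which Porretta \cite{P} used for weak solutions of MFGs. Let $\Gamma:\R^2\to\R$ be smooth and $\zeta\in C^1(\T^d)$. We evaluate $\Gamma$ and its partial derivatives at $(q,\ell)$. Using \eqref{eq:l-q} and integrating the two Laplacians by parts,
\begin{equation}\label{eq:renorm}
\begin{aligned}
\frac{\d}{\dt}\int\zeta\,\Gamma
={}&\int\zeta\Big[\big(\tfrac12\Gamma_q-\Gamma_{q\ell}\big)\big(|\nabla q|^2+\nu^2|\nabla\ell|^2\big)+\big(\Gamma_\ell-\Gamma_{\ell\ell}-\nu^2\Gamma_{qq}\big)\nabla q\cdot\nabla\ell-\Gamma_qV\Big]\\
&-\int\nabla\zeta\cdot\big(\nu^2\Gamma_q\nabla\ell+\Gamma_\ell\nabla q\big).
\end{aligned}
\end{equation}
Where $(q,\ell)$ lies in a given compact set, we have $m\ge c$ and $|V|\le C+|K|*m$. Hence, for $\Gamma\in C_c^\infty(\R^2)$,
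\begin{equation}\label{eq:renorm-bound}
\|\Gamma(q,\ell)\|_{H^1}^2\le C_\Gamma(1+I+\cQ),\qquad\Big|\frac{\d}{\dt}\int\zeta\,\Gamma(q,\ell)\Big|\le C_\Gamma\|\zeta\|_{C^1}(1+I+\cQ),
\end{equation}
where $I=I(\mu_t)$ and $C_\Gamma$ does not depend on the solution.

Both $I$ and $\cQ$ carry the weight $m$, so they give little information where $m$ is small. The next lemma provides unweighted bounds. Define
$$
\sigma(r):=4\nu+\log(1+e^r),\qquad S:=\sigma(u)+\sigma(\hat u).
$$
Note that $\sigma(r)\ge4\nu+r^+$, $0<\sigma'<1$, and $\sigma''>0$.

\begin{Lem}[Vacuum estimate]\label{lem:vacuum}
There is a constant $C$, depending only on $d,\rho,\nu$, and $f$, with the following property. Let $(u,m)$ be a solution on a neighborhood of the time interval $[0,1]$, and let $B:=1+\int_0^1(I+\cQ)\,\dt$. Then, for every $L\ge1$,
$$
\int_0^1\!\!\int|\nabla\log S|^2\,\dt\le CB,\qquad
\int_0^1\!\!\int\mathbf 1_{\{|q|\le\nu L,\ -L-1\le\ell\le-L\}}\,|\nabla\ell|^2\,\dt\le CL^2B.
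$$
\end{Lem}

\begin{proof}
\emph{Step 1. A pointwise inequality.} Regard $\Theta:=\sigma(u)/S\in(0,1)$ as a function of $(u,\hat u)$, and put
$$
A:=\Theta_u=\frac{\sigma'(u)\sigma(\hat u)}{S^2},\qquad\hat A:=-\Theta_{\hat u}=\frac{\sigma'(\hat u)\sigma(u)}{S^2},\qquad\cD:=A|\nabla u|^2+\hat A|\nabla\hat u|^2.
$$
Then $A,\hat A>0$ and $A+\hat A\le1/S\le1/(8\nu)$. Since $\sigma$ is convex, $\Theta_{uu}\ge-2A/S\ge-A/(4\nu)$. In the same way, $-\Theta_{\hat u\hat u}\ge-\hat A/(4\nu)$. Let $Y:=A\nabla u+\hat A\nabla\hat u$. The two terms containing $\Theta_{u\hat u}$ cancel in $\nabla\cdot Y$, so \eqref{eq:u-uhat} gives
\begin{equation}\label{eq:pointwise}
\begin{aligned}
\partial_t\Theta+\nu\nabla\cdot Y&=\big(\tfrac12A+\nu\Theta_{uu}\big)|\nabla u|^2+\big(\tfrac12\hat A-\nu\Theta_{\hat u\hat u}\big)|\nabla\hat u|^2-(A+\hat A)V\\
&\ge\tfrac14\cD-V^+/S.
\end{aligned}
\end{equation}
From $u+\hat u=-2\nu\ell$ we get $2\nu\ell^-\le S$, and also $u^-\le S+2\nu$ on $\{\ell\le1\}$. By Assumption \ref{asm}, it follows that
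\begin{equation}\label{eq:source}
\frac{V^+}{S}\le\frac{C(1+\ell^-)+|K|*m+\rho u^-}{S}\le C(1+|K|*m)\qquad\text{on }\{\ell\le1\}.
\end{equation}

\emph{Step 2. Cutting off high densities.} Let $a:\R\to[0,1]$ be smooth, with $a=1$ on $(-\infty,0]$ and $a=0$ on $[1,\infty)$, and evaluate it at $\ell$. By \eqref{eq:pointwise}, \eqref{eq:source}, and the equation for $\ell$,
$$
\frac{\d}{\dt}\int\Theta a\ge\frac14\int a\cD-C+\int\Big(\nu a'\,Y\cdot\nabla\ell-a'\,\nabla\Theta\cdot\nabla q+\Theta(a'-a'')\nabla\ell\cdot\nabla q\Big).
$$
The last integrand and the function $(1-a)\cD$ vanish outside $\{m\ge1\}$, and both are bounded in absolute value by $C(|\nabla q|^2+|\nabla\ell|^2)$. Their integrals are therefore bounded by $C(\cQ+I)$. We integrate in time and use $0\le\Theta a\le1$ to obtain
$$
\int_0^1\!\!\int\cD\,\dt\le CB.
$$

\emph{Step 3. Conclusion.} Since $A\ge4\nu\sigma'(u)^2/S^2$, and similarly for $\hat A$, we have $|\nabla\log S|^2\le\cD/(2\nu)$. This gives the first estimate. On the set appearing in the second one, $u,\hat u\in[0,3\nu L]$. There $A,\hat A\ge cL^{-2}$, and so $4\nu^2|\nabla\ell|^2=|\nabla u+\nabla\hat u|^2\le CL^2\cD$.
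\end{proof}

\subsection{Limit points}

We recognize stationary equilibria through the following lemma, which is proved in Appendix \ref{app:regularity}.

\begin{Lem}\label{lem:regularity}
Let $\mu=v^2\,\dx\in\cP(\T^d)$ with $0\le v\in H^1(\T^d)$. Set $F:=f(\cdot,\mu)+\rho\nu\log v^2$, with the convention that $Fv=0$ where $v=0$. Then $F^-v\in L^1$. Moreover, $\mu$ is a stationary equilibrium if and only if $Fv\in L^1$ and, for some $\lambda\in\R$,
\begin{equation}\label{eq:schrodinger}
-2\nu^2\Delta v+Fv=\lambda v\qquad\text{in the sense of distributions.}
\end{equation}
\end{Lem}

\begin{Prop}\label{prop:limit}
If a solution satisfies \eqref{eq:bounds}, then all weak limit points of $(\mu_t)$ as $t\uparrow\infty$ are stationary equilibria.
\end{Prop}

\begin{proof}
Let $t_n\uparrow\infty$ and $\mu_{t_n}\to\bar\mu$. An index $n$ refers to the shifted solution $(u,m)(t_n+\cdot)$ on $[0,1]$. Thus $\cQ_n\to0$ in $L^1(0,1)$ and $I_n\le C(1+\cQ_n)$. We pass to subsequences without relabeling.

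\medskip
\emph{Step 1. Convergence of the densities.} We may assume that $\cQ_n(t)\to0$ for a.e.\ $t$. For such $t$, the sequence $v_n(t)$ is bounded in $H^1$, and $m_n(t)\,\dx\to\bar\mu$ by \eqref{eq:slow}. By Rellich's theorem, $\bar\mu$ has a density $\bar m=\bar v^2$ with $0\le\bar v\in H^1$, and $v_n(t)\to\bar v$ in $L^2$. By dominated convergence and the bound on $\int_0^1I_n\,\dt$, we get on $(0,1)\times\T^d$ that
\begin{equation}\label{eq:m-conv}
m_n\to\bar m\ \text{ in $L^1$ and a.e.},\qquad K*m_n\to K*\bar m\ \text{ in }L^1,\qquad\nabla v_n\rightharpoonup\nabla\bar v\ \text{ in }L^2.
\end{equation}
Also, $h(\cdot,\mu_{t_n+t})\to h(\cdot,\bar\mu)$ uniformly on $[0,1]\times\T^d$.

\medskip
\emph{Step 2. Normalization of $u_n$.} Fix $t_0\in(0,1)$ with $\cQ_n(t_0)\to0$. We claim that at time $t_0$ the function $q_n$ is within distance one of a constant on a set of definite mass. To see this, we apply an argument of Lions \cite[Lemma I.1]{Lions} to the range of $q_n$. Choose $0\le\eta\in C_c^\infty(-1,1)$ with $\sum_{j\in\Z}\eta(\cdot-j)^2=1$, and let $w_j:=\eta(q_n(t_0)-j)\,v_n(t_0)$. Then
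$$
\sum_j\|w_j\|_{H^1}^2\le C\big(1+I_n(t_0)+\cQ_n(t_0)\big)\le C.
$$
At each point, at most two of the $w_j$ are nonzero. By Jensen's inequality and the Gagliardo--Nirenberg inequality on $\T^d$,
$$
c\le\int m_n(t_0)^\gamma\le C\sum_j\int w_j^{2\gamma}\le C\sum_j\|w_j\|_{H^1}^2\|w_j\|_{L^2}^{4/d}\le C\max_j\|w_j\|_{L^2}^{4/d}.
$$
So there is $j_n\in\Z$ such that $\{|q_n(t_0)-j_n|\le1\}$ has mass at least $c$ under $m_n(t_0)$, as claimed. We replace $u_n$ by $u_n-j_ne^{\rho(t-t_0)}$. This is again a solution, with the same $m_n$ and $\cQ_n$, and now $j_n=0$.

Since $m_n(t_0)$ is bounded in $L^\gamma$, the mass of $\{|\ell_n(t_0)|>L_0\}$ tends to zero as $L_0\uparrow\infty$, uniformly in $n$. Hence there are $L_0,c_0>0$ such that $\{|q_n(t_0)|\le1,\ |\ell_n(t_0)|\le L_0\}$ has Lebesgue measure at least $2c_0$. Choose $\Gamma_0\in C_c^\infty(\R^2;[0,1])$ equal to one on $[-1,1]\times[-L_0,L_0]$. By \eqref{eq:renorm-bound}, the time derivative of $\int\Gamma_0(q_n,\ell_n)$ is bounded by $C(1+\cQ_n)$. Therefore there is an open interval $J\subset(0,1)$ containing $t_0$ such that, for all large $n$,
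\begin{equation}\label{eq:anchor}
\int\Gamma_0(q_n(t),\ell_n(t))\ge c_0,\qquad t\in J.
\end{equation}

\emph{Step 3. Compactness of $q_n$.} Let $\Omega:=J\times\T^d$ and $\Lambda_n:=\log S_n+v_n=\Lambda(q_n,\ell_n)$, where
$$
\Lambda(q,\ell):=\log\big(\sigma(q-\nu\ell)+\sigma(-q-\nu\ell)\big)+e^{\ell/2}.
$$
The function $\Lambda$ tends to $+\infty$ as $|(q,\ell)|\to\infty$. By Lemma \ref{lem:vacuum}, $\nabla\Lambda_n$ is bounded in $L^2(\Omega)$. By \eqref{eq:anchor}, for each $t\in J$ we have $|\Lambda_n(t)|\le C$ on a set of measure at least $c_0$. The Poincar\'e inequality now shows that $\Lambda_n$ is bounded in $L^2(\Omega)$. Consequently,
\begin{equation}\label{eq:tight}
\lim_{N\uparrow\infty}\ \sup_n\,\big|\{(t,x)\in\Omega:|q_n|+|\ell_n|>N\}\big|=0.
\end{equation}
In particular, $\bar m>0$ a.e., and $\ell_n\to\bar\ell:=\log\bar m$ a.e.

Let $\Gamma\in C_c^\infty(\R^2)$ and $k>1+d/2$. By \eqref{eq:renorm-bound}, $\Gamma(q_n,\ell_n)$ is bounded in $L^2(J;H^1)$, and its time derivative is bounded in $L^1(J;H^{-k})$. Such a sequence is relatively compact in $L^2(\Omega)$ by the Aubin--Lions--Simon lemma \cite[Corollary 4]{Simon}. For each $N$, we apply this to a function $\Gamma$ that equals $q$ on $\{|q|+|\ell|\le N\}$. By \eqref{eq:tight}, a diagonal subsequence of $(q_n)$ is Cauchy in measure. We may thus assume that $q_n\to\bar q$ a.e.\ on $\Omega$, with $\bar q$ finite.

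\medskip
\emph{Step 4. The limit $\bar q$ does not depend on $x$.} On $\{\Lambda_n\le N\}$ we have $m_n\ge c_N>0$. Hence
$$
\big\|\nabla\big(\eta(\Lambda_n/N)\arctan q_n\big)\big\|_{L^2(\Omega)}\le C_N\Big(\int_J\cQ_n\,\dt\Big)^{1/2}+\frac CN.
$$
We let $n\uparrow\infty$ and then $N\uparrow\infty$. Since $\eta(0)=1$, bounded convergence gives $\nabla\arctan\bar q=0$ in the sense of distributions. So $\bar q=\bar q(t)$.

\medskip
\emph{Step 5. The limit equation.} Choose $\tau\in C_c^\infty(J)$ and a smooth function $\theta$ with $\theta'\in C_c^\infty(\R)$ such that $\int_J\tau\,\theta'(\bar q)\,\dt=1$. Set
$$
\lambda:=\int_J\big(\tau'\,\theta(\bar q)+\rho\,\tau\,\bar q\,\theta'(\bar q)\big)\,\dt.
$$
Let $L\ge1$ be so large that $\theta'$ is supported in $[-\nu L,\nu L]$. Let $b_L:\R\to[0,1]$ be smooth, equal to one on $[-L,L]$, and supported in $[-L-1,L+1]$, with $|b_L'|\le2$. We use \eqref{eq:renorm} with
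$$
\Gamma(q,\ell)=\theta(q)\,e^{\ell/2}\,b_L(\ell).
$$
The factor $e^{\ell/2}$ is chosen so that $\frac12\Gamma_q-\Gamma_{q\ell}=-\theta'(q)e^{\ell/2}b_L'(\ell)$. Multiply \eqref{eq:renorm} by $\tau$ and integrate over $J$.

The derivatives of $\Gamma$ are bounded and vanish for $|\ell|>L+1$. The terms containing $\nabla q_n$ are therefore at most $C_{L,\zeta}\int_J(\cQ_n+\sqrt{I_n\cQ_n}+\sqrt{\cQ_n})\,\dt$, which tends to zero. The term containing $|\nabla\ell_n|^2$ is supported in two regions. On $\{L\le\ell_n\le L+1\}$ we use $v_n\le e^{-L/2}m_n$ and the bound on $\int_JI_n\,\dt$. On $\{|q_n|\le\nu L,\ -L-1\le\ell_n\le-L\}$ we use $v_n\le e^{-L/2}$ and Lemma \ref{lem:vacuum}. This term is thus at most $C\|\zeta\|_\infty L^2e^{-L/2}$, with $C$ independent of $n$ and $L$.

In the remaining terms, we have $\nu^2\Gamma_q\nabla\ell_n=2\nu^2\theta'(q_n)b_L(\ell_n)\nabla v_n$ and $V_n=f(\cdot,\mu_{t_n+t})+\rho\nu\ell_n-\rho q_n$. As $g(\cdot,m_n)b_L(\ell_n)$ is uniformly bounded, these terms converge by \eqref{eq:m-conv} and Step 3. By Step 4, the limiting integrals factor into a time integral and a space integral. With $\bar F:=f(\cdot,\bar\mu)+\rho\nu\bar\ell$, we arrive at
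$$
\Big|\int b_L(\bar\ell)\Big(2\nu^2\nabla\bar v\cdot\nabla\zeta+(\bar F-\lambda)\bar v\,\zeta\Big)\Big|\le C\|\zeta\|_\infty L^2e^{-L/2}.
$$
Take $\zeta=1$ and let $L\uparrow\infty$. Since $\bar F^-\bar v\in L^1$ by Lemma \ref{lem:regularity}, Fatou's lemma gives $\bar F^+\bar v\in L^1$. For general $\zeta$, dominated convergence now shows that $\bar v$ solves \eqref{eq:schrodinger}. By Lemma \ref{lem:regularity}, $\bar\mu$ is a stationary equilibrium.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $t_n\uparrow\infty$ and $\mu_{t_n}\to\bar\mu$. By Corollary \ref{cor:bounds} and Proposition \ref{prop:limit}, $\bar\mu$ is a stationary equilibrium. For large $n$, choose $s_n\in[t_n,t_n+1]$ with $\cQ(s_n)\le1$. Then $\mu_{s_n}\to\bar\mu$, and $\sqrt{m_{s_n}}$ is bounded in $H^1$. The embedding $H^1\subset L^{2\gamma}$ is compact, so $m_{s_n}\to\bar m$ in $L^\gamma$ and $\Ent(\mu_{s_n})\to\Ent(\bar\mu)$. By \eqref{eq:slow} and \eqref{eq:bounds},
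$$
|\Ent(\mu_{t_n})-\Ent(\mu_{s_n})|\le\int_{t_n}^{t_n+1}\sqrt{I(\mu_t)\cQ(t)}\,\dt\longrightarrow0.
$$
Since $\log\bar m$ is continuous, the relative entropy $\Ent(\mu_{t_n})-\mu_{t_n}(\log\bar m)$ tends to zero. The limit points of a continuous curve in a compact metric space form a connected set, which is a single point if it is countable. This proves (ii).

For (i), let $t_n\uparrow\infty$ and $r_n\in[0,T]$. By compactness and \eqref{eq:slow}, every subsequence has a further subsequence along which $\mu_{t_n}$ and $\mu_{t_n+r_n}$ have a common weak limit. By (ii) and Pinsker's inequality, both densities converge to it in $L^1$.
\end{proof}

\section{Concentration at the threshold}\label{sec:sharp}

We now prove Theorem \ref{thm:sharp}. For $g(r)=-\kappa_*r^{2/d}-\rho\nu\log r$, every normalized dilation of $R$ solves \eqref{eq:schrodinger} on $\R^d$. On the torus, these profiles solve it up to an exponentially small error. We let the population move along them very slowly and absorb all errors into $h$.

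Call a smooth function of $(\eps,x)\in(0,1]\times\T^d$ \emph{flat} if it and all its derivatives are $O(\eps^N)$ for every $N$, uniformly in $x$. We use that $R(x)$ is bounded above and below by positive multiples of $(1+|x|)^{-(d-1)/2}e^{-|x|}$, see \cite{GNN}. Interior elliptic estimates then give $|D^kR|\le C_kR$ for all $k$.

\medskip
\emph{Step 1. Profiles.} For $j\in\Z^d$, define
$$
R_j(\eps,x):=\frac{R((x+2\pi j)/\eps)}{\eps^{d/2}\|R\|_{L^2}},\qquad w:=\sum_jR_j,\qquad Z(\eps):=\int w^2,\qquad m^\eps:=\frac{w^2}{Z}.
$$
By the definition of $\kappa_*$, we have $-2\nu^2\Delta R_j=-2\nu^2\eps^{-2}R_j+\kappa_*R_j^{1+4/d}$. Summing over $j$,
\begin{equation}\label{eq:profile}
-2\nu^2\frac{\Delta w}{w}-\kappa_*(m^\eps)^{2/d}=-\frac{2\nu^2}{\eps^2}+E_0,\qquad E_0:=\kappa_*\Big(\frac1w\sum_jR_j^{1+4/d}-Z^{-2/d}w^{4/d}\Big).
\end{equation}
We check that $E_0$ is flat. For $x\in[-\pi,\pi]^d$,
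$$
r_j:=R_j/R_0\le C\exp\big(-(|x+2\pi j|-|x|)/\eps\big),
$$
and each derivative of $\log R_j$ in $(\eps,x)$ is bounded by a constant times a power of $(1+|j|)/\eps$. Hence each derivative of $\log w$ grows at most like a power of $1/\eps$. The function $Z-1=\sum_{i\ne j}\int_{[-\pi,\pi]^d}R_iR_j$ is flat. Where $|x|\ge1$, both terms of $E_0$ are exponentially small in $1/\eps$, together with their derivatives. Where $|x|\le1$, the same holds for $\sum_{j\ne0}r_j$ and $\sum_{j\ne0}r_j^{1+4/d}$, and
$$
E_0=\kappa_*R_0^{4/d}\bigg(\frac{1+\sum_{j\ne0}r_j^{1+4/d}}{1+\sum_{j\ne0}r_j}-Z^{-2/d}\Big(1+\sum_{j\ne0}r_j\Big)^{4/d}\bigg).
$$
So $E_0$ is flat. Note also that $m^\eps\,\dx\to\delta_0$ as $\eps\downarrow0$.

\medskip
\emph{Step 2. Velocity.} Let $\chi(\eps,\cdot)$ be the solution with mean zero of $\nabla\cdot(m^\eps\nabla\chi)=-\partial_\eps m^\eps$. It exists because $\int\partial_\eps m^\eps=0$, and it is smooth on $(0,1]\times\T^d$. Choose a smooth function $\omega$ with $0<\omega(\eps)\le\eps^2$ such that $\omega$ and $\omega\chi$ are flat. For instance, take $\omega=\sum_i\delta_i\omega_i$, where $(\omega_i)$ is a smooth dyadic partition of unity on $(0,1]$ and $\delta_i>0$ decreases sufficiently fast. Then
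$$
E:=\omega\,\partial_\eps(\omega\chi)+\rho\,\omega\chi+\tfrac12|\nabla(\omega\chi)|^2-E_0
$$
is flat as well.

\medskip
\emph{Step 3. The coupling.} We construct $h=\delta_\mu\cH$ such that $h(\cdot,m^\eps\dx)=E(\eps,\cdot)$ for small $\eps$. Let $\xi(x):=\sum_{i=1}^d(1-\cos x_i)$ and $s(\eps):=\int\xi\,m^\eps$. Up to a flat function, $s(\eps)$ equals $\|R\|_{L^2}^{-2}\int_{\R^d}\xi(\eps y)R(y)^2\,\d y$. Hence $s$ is smooth up to $\eps=0$, with $s(0)=s'(0)=0<s''(0)$. It is therefore invertible on some interval $(0,2\eps_0)$, and each derivative of the inverse $\eps(s)$ grows at most like a power of $1/s$. Consequently, flat functions of $\eps$ are flat functions of $s$, and they extend smoothly by zero to $s\le0$. We can thus find $\widetilde E\in C^\infty(\R\times\T^d)$ and $a\in C^\infty(\R)$ with
$$
\widetilde E(s(\eps),x)=E(\eps,x),\qquad a'(s(\eps))=-\int\partial_s\widetilde E(s(\eps),\cdot)\,m^\eps,\qquad0<\eps\le\eps_0.
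$$
Define $\cH(\mu):=a(\mu(\xi))+\mu\big(\widetilde E(\mu(\xi),\cdot)\big)$. A linear derivative of $\cH$ is
$$
h(x,\mu)=\widetilde E(\mu(\xi),x)+\Big(a'(\mu(\xi))+\mu\big(\partial_s\widetilde E(\mu(\xi),\cdot)\big)\Big)\xi(x).
$$
It has bounded continuous derivatives of all orders in $x$ and $\mu$. For $\mu=m^\eps\dx$ with $\eps\le\eps_0$, the large bracket vanishes, as required.

\medskip
\emph{Step 4. The equilibrium.} Let $\dot\eps=-\omega(\eps)$ with $\eps(0)=\eps_0$. Then $\eps(t)\downarrow0$ as $t\uparrow\infty$, and $1/\eps(t)\le1/\eps_0+t$. Set
$$
m_t:=m^{\eps(t)},\qquad q(t,\cdot):=(\omega\chi)(\eps(t),\cdot)-2\nu^2\int_t^\infty e^{-\rho(r-t)}\eps(r)^{-2}\,\d r,\qquad u:=q-\nu\log m.
$$
By Step 2, $\partial_tm=\nabla\cdot(m\nabla q)$. By Step 3 and \eqref{eq:profile},
$$
-\partial_tq+\rho q+\frac12|\nabla q|^2=E+E_0-\frac{2\nu^2}{\eps^2}=h(\cdot,\mu_t)-2\nu^2\frac{\Delta w}{w}-\kappa_*m^{2/d}.
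$$
Here $2\Delta w/w=\Delta\ell+\frac12|\nabla\ell|^2$ and $V=h-\kappa_*m^{2/d}-\rho q$. So \eqref{eq:l-q} holds, and $(u,m)$ is a smooth solution of \eqref{eq:MFG}. The supremum norms of $u$, $\nabla u$, and $f(\cdot,\mu_t)$ grow at most polynomially in $t$. This gives \eqref{eq:finite-cost}. By It\^o's formula, it also shows that the feedback $-\nabla u$ is optimal for the individual player. Since $\mu_t\to\delta_0$, Theorem \ref{thm:sharp} is proved. \qed

\section{Application to the logarithmic MFG}\label{sec:log}

The first step below is the heat flow argument of \cite[Section 3.3 and Appendix B]{H}. We keep the remainder term that appears there, which allows us to include the endpoint $\beta=\nu(\rho+\nu)$.

\begin{proof}[Proof of Corollary \ref{cor:log}]
\emph{Step 1. Convergence.} Suppose that $\tilde g(r):=g(r)+\nu(\rho+\nu)\log r$ is nondecreasing. Then \eqref{eq:kappa} holds for every $\kappa>0$. By Theorem \ref{thm:main}, it suffices to show that any stationary equilibrium $\mu$ equals $\U$. Equation \eqref{eq:schrodinger} reads
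$$
-2\nu^2\frac{\Delta v}{v}+\tilde g(m)-\nu^2\log m=\lambda.
$$
We multiply by $-\Delta m$ and integrate. Approximating $\tilde g$ by smooth nondecreasing functions shows that $-\int\tilde g(m)\Delta m\ge0$. We also use the identities
$$
2\int\frac{\Delta v}{v}\Delta m=\int|D^2\ell|^2m,\qquad\int(\partial_{ii}\ell)^2m=4\int(\partial_{ii}v)^2+\frac43\int\frac{(\partial_iv)^4}{v^2}.
$$
The first is the formula for the dissipation of Fisher information along the heat flow \cite{BGL}. The second follows from $v\,\partial_{ii}\ell=2\partial_{ii}v-2(\partial_iv)^2/v$ and $\int\partial_i\big((\partial_iv)^3/v\big)=0$. Both extend by approximation to positive $v$ whose second derivatives are integrable to every finite power. The Poincar\'e inequality on the circle gives $\int(\partial_{ii}v)^2\ge\int(\partial_iv)^2$. Altogether,
$$
I(\mu)\ge\int|D^2\ell|^2m\ge I(\mu)+\frac43\sum_{i=1}^d\int\frac{(\partial_iv)^4}{v^2}.
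$$
Hence $v$ is constant and $\mu=\U$.

\medskip
\emph{Step 2. Necessity.} Let $g(r)=-\beta\log r$ with $\beta>\nu(\rho+\nu)$. Consider the functional
$$
v\mapsto2\nu^2\int|\nabla v|^2-(\beta-\rho\nu)\int v^2\log v^2
$$
on $\{v\in H^1:\|v\|_{L^2}=1\}$. Since $r\log r=o(r^\gamma)$, it is coercive by the Gagliardo--Nirenberg inequality, and its second term is weakly continuous. So it has a minimizer, which we may take to be nonnegative. The functional is $C^1$ on $H^1$, and its Euler--Lagrange equation is \eqref{eq:schrodinger}. By Lemma \ref{lem:regularity}, the minimizer defines a stationary equilibrium. For $v^2=(2\pi)^{-d}(1+\eps\cos x_1)$, the value of the functional differs from its value at the constant by
$$
\frac{\eps^2}{4}\big(\nu^2+\rho\nu-\beta\big)+o(\eps^2),
$$
which is negative for small $\eps$. This stationary equilibrium is therefore not $\U$.
\end{proof}

\appendix

\section{Proof of Lemma \ref{lem:coercive}}\label{app:coercive}

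The sharp Gagliardo--Nirenberg inequality, see Weinstein \cite{W}, states that
\begin{equation}\label{eq:GN}
\frac{\kappa_*}{\gamma}\int_{\R^d}|w|^{2\gamma}\,\dx\le2\nu^2\|\nabla w\|_{L^2}^2\|w\|_{L^2}^{4/d},\qquad w\in H^1(\R^d).
\end{equation}

\emph{Proof of (i).} Let $\chi\in C_c^\infty(B_\delta;[0,1])$. Apply \eqref{eq:GN} to $w=\chi(\cdot-y)v$, for which $\|w\|_{L^2}^2\le M$, and integrate over $y\in\T^d$. The cross term vanishes because $\int\chi\nabla\chi=0$, and we get
$$
\frac{\kappa_*}{\gamma}\int\chi^{2\gamma}\int m^\gamma\le M^{2/d}\Big(\frac{\nu^2}{2}I(\mu)\int\chi^2+2\nu^2\int|\nabla\chi|^2\Big).
$$
We have $\kappa M^{2/d}<\kappa_*$, and we can choose $\chi$ so that $\int\chi^2/\int\chi^{2\gamma}$ is as close to one as we like. Hence $\frac\kappa\gamma\int m^\gamma\le(\frac{\nu^2}2-2c)I(\mu)+C$ for some $c>0$. Let $p'$ be the exponent conjugate to $p$. The embedding $H^1\subset L^{2p'}$ is compact and $\|v\|_{L^2}=1$, so
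$$
\int(K^-*m)m\le\|K^-\|_{L^p}\|v\|_{L^{2p'}}^2\le cI(\mu)+C.
$$
The claim follows, since $G(x,r)\ge-\frac\kappa\gamma r^\gamma-C(1+r)$ and both $\Ent$ and $\cH$ are bounded from below.

\medskip
\emph{Proof of (ii).} Here we need the exact constant, and we localize as Aubin \cite{Aubin} does for the Sobolev inequality. Take finitely many smooth functions $\chi_i$, each supported in a ball of radius one, with $\sum_i\chi_i^2=1$. Let $a_i=\|\nabla(\chi_iv)\|_{L^2}^2$ and $b_i=\|\chi_iv\|_{L^2}^2$. Then $\sum_ib_i=1$ and $\sum_ia_i\le\frac14I(\mu)+C$. By \eqref{eq:GN} and H\"older's inequality,
$$
\|m\|_{L^\gamma}\le\sum_i\|\chi_i^2m\|_{L^\gamma}\le\Big(\frac{2\nu^2\gamma}{\kappa_*}\Big)^{1/\gamma}\sum_ia_i^{1/\gamma}b_i^{1-1/\gamma}\le\Big(\frac{2\nu^2\gamma}{\kappa_*}\sum_ia_i\Big)^{1/\gamma}.
$$
Thus $\frac{\kappa_*}\gamma\int m^\gamma\le\frac{\nu^2}2I(\mu)+C$. As $K$ is bounded from below, this yields
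$$
\Phi(\mu)\ge\int\Psi(m)-C,\qquad\Psi(r):=\int_0^r\Big(\min_xg(x,s)+\kappa_*s^{2/d}+\rho\nu\log s\Big)\d s.
$$
By \eqref{eq:threshold}, $\Psi$ is bounded from below and $\Psi(r)/r\to\infty$ as $r\uparrow\infty$. Both claims follow. \qed

\section{Proof of Lemma \ref{lem:regularity}}\label{app:regularity}

The function $v(\log v)^-$ is bounded, so Assumption \ref{asm} gives
$$
F^-v\le U(1+v),\qquad U:=C\big(1+v^{4/d}+K^-*m\big).
$$
We have $U\in L^k$ for $k=\min\{p,1+d/2\}>\max\{1,d/2\}$, and $H^1\subset L^{2k'}$. Hence $U(1+v)\in L^1\cap H^{-1}$, and in particular $F^-v\in L^1$.

For a time-independent solution, $\nabla\cdot(m\nabla q)=0$, so $q$ is constant. The second equation in \eqref{eq:l-q} is then \eqref{eq:schrodinger} with $\lambda=\rho q$.

Conversely, assume that $Fv\in L^1$ and that \eqref{eq:schrodinger} holds. Then $-\Delta(1+v)\le CU(1+v)$ weakly in $H^1$. Nonnegative $H^1$ subsolutions of a Schr\"odinger equation with potential in $L^k$, $k>d/2$, are locally bounded \cite[Theorem 4.1]{HL}; for $d=1$ this is immediate. So $v$ is bounded. It follows that $K*m$ is bounded and $|F|\le C(1+(\log v)^-)$. Thus $Fv$ is bounded, the second derivatives of $v$ are integrable to every finite power, and
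$$
\Delta v\le b(v),\qquad b(s):=Cs\big(1+(\log s)^-\big).
$$
The function $b$ is continuous and nondecreasing, $b(0)=0$, and $\int_0^1(s\,b(s))^{-1/2}\,\d s=\infty$. Under these conditions, the strong maximum principle of V\'azquez \cite{V} says that a nonnegative solution of $\Delta v\le b(v)$ on a connected domain is either identically zero or strictly positive. Hence $v>0$. Now \eqref{eq:l-q} holds with $q=\lambda/\rho$, so $(\lambda/\rho-\nu\log m,m)$ is a time-independent solution. \qed

\section{Existence of equilibria}\label{app:existence}

\begin{Prop}
In addition to Assumption \ref{asm}, suppose that $K\in L^p$ and $|g(x,r)|\le C(1+r^{1/p}+|\log r|)$. For every continuous positive density $m_0$, there is an equilibrium starting from $m_0$ for which $u$ and $\log m$ are bounded.
\end{Prop}

\begin{proof}
\emph{Step 1. Truncation.} Given a continuous running cost $F(t,x)$ with $|F|\le n$, let $u$ be the value function and $m$ the density of the optimal state. By standard parabolic estimates, applied to \eqref{eq:phi-psi}, this pair has the regularity of a solution, and $\log m$ is locally bounded and equicontinuous on $[0,\infty)\times\T^d$, uniformly in $F$. The map $F\mapsto\max\{-n,\min\{f(\cdot,\mu_t),n\}\}$ is continuous and compact for locally uniform convergence. By the Schauder--Tychonoff theorem, it has a fixed point $F$. It suffices to bound
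$$
N:=1+\|u\|_\infty+\|\ell\|_\infty
$$
independently of $n$, for then the truncation is inactive when $n$ is large.

\medskip
\emph{Step 2. A linear estimate.} Suppose that $V=F-\rho u$ splits as $V_1+V_2$, with $\sup_t\|V_1(t)\|_{L^p}\le C$ and $|V_2|\le M$, where $M\ge1$. For a Brownian bridge of duration $s\le1$, the density on $\T^d$ at time $r$ has $L^{p'}$ norm at most $C\min\{r,s-r\}^{-d/(2p)}$. The expected integral of $|V_1|/(2\nu)$ along the bridge is therefore at most $Cs^{1-d/(2p)}$, whatever the endpoints. Fix $s_0\in(0,1]$ so that this is at most $\frac12$ for $s\le s_0$. By Jensen's inequality and Khas'minskii's lemma \cite{Kh}, the Feynman--Kac weight of $V_1/(2\nu)$ then has expectation in $[\frac12,2]$ under every such bridge. So \eqref{eq:phi-psi} gives, for $s\le s_0$,
$$
\Big|\log\frac{\phi(t)}{e^{s\nu\Delta}\phi(t+s)}\Big|+\Big|\log\frac{\psi(t+s)}{e^{s\nu\Delta}\psi(t)}\Big|\le C(1+Ms).
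$$
The ratio between the maximum and the minimum of the heat kernel on $\T^d$ at time $s$ is at most $e^{C/s}$. With $s=s_0/\sqrt M$, we obtain $\osc u(t)\le C\sqrt M$ for all $t$, and $\osc\hat u(t)\le C\sqrt M$ for $t\ge s$. For $t<s$, the latter bound follows by comparing $\psi(t)$ with $e^{t\nu\Delta}\psi(0)$, where $\psi(0)=m_0/\phi(0)$. Since $m_t$ is a probability density, we conclude that $\|\ell\|_\infty\le C\sqrt M$. The choice $V_1=0$ shows in particular that $N<\infty$.

\medskip
\emph{Step 3. Conclusion.} As in \cite[Section 3]{CiP}, conservation of mass bounds $m^{1/p}$ and $K*m$ in $L^p$. So Step 2 applies with $M=CN$, and $\osc u(t)+\|\ell\|_\infty\le C\sqrt N$. With $y(t):=u(t,0)$, it follows that $V=V_1-\rho y(t)+O(\sqrt N)$. The Feynman--Kac formula for $\phi$ now gives
$$
y(t+s)=y(t)+\rho\int_t^{t+s}y(r)\,\d r+O(\sqrt N),\qquad0\le s\le s_0.
$$
By Gr\"onwall's inequality, $y(t)=e^{-\rho s_0}y(t+s_0)+O(\sqrt N)$. As $y$ is bounded, $\|y\|_\infty\le C\sqrt N$. Hence $N\le C\sqrt N$, with $C$ independent of $n$.
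\end{proof}

\end{document}
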